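# Systematic Generalization without a Simulator: The Unavoidable Error and the Exponential Value of a Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In systematic generalization, an agent explores a few reward-free environments and must then plan for any reward in any environment of a universe. All the environments are within distance $\lambda$ of one sparse causal transition model. Mutti et al. (2023) studied this problem with a generative model, up to an error term that more data does not remove. How large is that term when the agent can only run episodes, and does causal knowledge reduce it? We determine it up to one logarithmic factor, for every budget $K$ above a fixed polynomial. With $d$ features, horizon $H\gtrsim\log d$, and $m$ candidate parent sets per feature, the minimax error is of order $\min\{H,\lambda H^2(1+\mathsf A)\}$, where
$$\mathsf A=\min\Big\{\frac d{\log K},\sqrt{\frac{md}{\log K}}\Big\}.$$
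If the training environments are *even* in the sense of Mutti et al., then $\log K$ is replaced by $\log K+1/(\lambda H)$. Consequently, under all of their assumptions, there is a regime in which polynomially many episodes give vanishing error whenever the causal graph is known, while $\exp(d^{\Omega(1)})$ episodes leave an error of order $H$ when it is not.

## 1 Introduction

A main argument for causal models in Reinforcement Learning (RL) is that they transfer. An agent that knows which variables influence which others should be able to act in situations it has never met. Yet the theory of factored MDPs assigns this knowledge a modest value. When the dynamics is exactly factored with bounded in-degree, not knowing the graph costs only a polynomial factor (Strehl et al. 2007; Rosenberg and Mansour 2021).

Mutti et al. (2023) proposed a setting in which the causal model is not exact. It explains the dynamics of each environment in a universe up to an error $\lambda$, and the remainder is specific to the environment. Their agent queries a generative model of a *diverse* and *even* class of training environments. It then plans in an unseen environment, with a stated sub-optimality of $\epsilon+2\lambda H^3d_Sn^{2Z+1}$. They call the second term unavoidable, but prove no lower bound.

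The generative model matters for two reasons. It sets the features freely, so each mechanism can be probed directly. It also puts all the environments in the *same* state, so their specific effects cancel. An agent that runs episodes has neither ability. How well can it generalize, and what is a causal graph worth to it?

In this paper, we answer both questions. With a generative model and an even class, the unavoidable error is $\Theta(\lambda H^2)$. From episodes, it is multiplied by $1+\mathsf A$, with $\mathsf A$ as in Table 1. The budget enters only through $\log K$, so replacing causal knowledge with data is exponentially expensive.

| Training class | Graph known | Graph unknown |
|---|---|---|
| arbitrary | $\sqrt{d/\log K}\quad[d^{-1/2}]$ | $d/\log K\quad[d^{-1}]$ |
| even | $\sqrt{d/(\log K+1/\beta)}\quad[d^{-1/3}]$ | $d/(\log K+1/\beta)\quad[d^{-1/2}]$ |
| jointly even | $\beta\sqrt{d/\log K}\quad[d^{-1/4}]$ | $\beta d/\log K\quad[d^{-1/2}]$ |

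*Table 1: The order of $\mathsf A$, where $\beta=\lambda H$. Brackets give, up to logarithms, the threshold on $\lambda$ below which the error vanishes for polynomial $K$ and polylogarithmic $H$.*

Our contributions are:

- **(c1)** The minimax error of systematic generalization from episodes, for every budget above a polynomial and for causal knowledge ranging from none to the full graph (§4.1);
- **(c2)** An exponential separation between knowing and not knowing the graph, with binary features and in-degree three (§4.1);
- **(c3)** One algorithm that attains all the rates, without diversity and without assuming that any environment is itself factored (§4.2);
- **(c4)** A matching lower bound, which holds even if the reward is known and the test environment is a training environment (§4.3).

The results are statistical. The algorithm enumerates models and is not computationally efficient. We treat the alphabet size and the in-degree as constants.

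## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and $x[I]$ for the restriction of a vector $x$ to a *scope* $I$. The total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Markov Decision Processes.** States lie in $\mathcal S=[n]^{d_S}$ and actions in $\mathcal A=[n]^{d_A}$, with $d_S+d_A\le d$ and $d\ge2$. A transition model $P$ maps each $x\in\mathcal X=\mathcal S\times\mathcal A$ to a distribution $P(x)=P(\cdot|x)$ on $\mathcal S$. An episode starts from $s_1\sim\mu$. At each step $h\in[H]$, the agent chooses $a_h$ and observes $s_{h+1}\sim P(x_h)$, where $x_h=(s_h,a_h)$.

Policies may be randomized and history-dependent. We denote the law of an episode by $\mathbb P^\pi_P$. For a reward $r:\mathcal X\to[0,1]$, let $V^\pi_{P,r}=\mathbb E^\pi_P\sum_{h=1}^Hr(x_h)$ and $V^*_{P,r}=\max_\pi V^\pi_{P,r}$.

**Simulation Bounds.** Coupling two episodes until they first differ gives
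$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)\le\sum_{h=1}^H\mathbb E^\pi_P\,\mathrm{TV}(P(x_h),Q(x_h)).\tag{1}$$
Let $\rho(P,Q)=\max_\pi\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)$. Returns lie in $[0,H]$, so a policy that is optimal for $(Q,r)$ is $2H\rho(P,Q)$-optimal for $(P,r)$.

**Dependency Graphs.** The bipartite graph $\mathcal G_P$ has an edge from feature $z$ of $x$ to feature $j$ of the next state if changing $x[z]$ alone can change the $j$-th marginal of $P(x)$.

## 3 Problem Formulation

A *universe* $\mathbb U$ is a possibly infinite set of transition models with common $\mathcal S,\mathcal A,\mu,H$. The agent interacts with a finite *class* $\mathbb M=\{P_1,\dots,P_M\}\subseteq\mathbb U$. We take the structural assumptions from Mutti et al. (2023). They use the $L_1$-distance, so their $\lambda$ is twice ours.

### 3.1 The Shared Causal Model

**Assumption 1 ($Z$-sparseness).** The *causal transition model* is a product
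$$P_{\mathcal G}(y|x)=\prod_{j=1}^{d_S}P_{\mathcal G,j}(y[j]\mid x[Z_j]),$$
whose dependency graph $\mathcal G$ has parent sets $Z_j$ of size at most $Z$.

**Assumption 2 ($\lambda$-sufficiency).** For all $P\in\mathbb U$ and $x\in\mathcal X$, we have $\mathrm{TV}(P(x),P_{\mathcal G}(x))\le\lambda$.

We set $\beta=\lambda H$ and assume $0<\beta\le1$. At $\beta=1$ the error is already of order $H$, by Proposition 3.1 below.

### 3.2 The Training Environments

**Assumption 3 (Diversity).** $\mathcal G=\bigcap_{P\in\mathbb M}\mathcal G_P=\bigcap_{P\in\mathbb U}\mathcal G_P$.

**Definition 1 (Evenness).** The class is *even* if, for every $x$, the mixture $\frac1M\sum_iP_i(x)$ has the same one-feature marginals as $P_{\mathcal G}(x)$. It is *jointly even* if this mixture equals $P_{\mathcal G}(x)$.

Evenness is the fourth assumption of Mutti et al., who state it feature by feature. Joint evenness is its strongest reading. We treat three levels at once by setting
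$$(\kappa_1,\kappa_2)=\begin{cases}(1,1)&\text{for arbitrary classes,}\\(1,\beta)&\text{for even classes,}\\(\beta,\beta)&\text{for jointly even classes.}\end{cases}$$
In all cases, $\lambda\le\kappa_2\le\kappa_1\le1$.

### 3.3 Learning from Episodes with Causal Knowledge

For each state feature $j$, the learner receives a list $\mathcal Z_j$ of at most $m$ scopes of size at most $Z$, one of which is $Z_j$. The graph is *known* when $m=1$. It is *unknown* when $m=(d+1)^Z$, since a list can then contain every scope. We take $m$ between these two values.

The learner also knows $\mathcal S,\mathcal A,H,\lambda,\mu,M$ and the level of evenness. It runs $K$ episodes, adaptively choosing a training environment and a policy for each. It then outputs a policy $\widehat\pi_r$ for every reward $r$.

**Definition 2 (Minimax error).** The *error* of the output is
$$\sup_{P\in\mathbb U}\ \sup_r\ \big(V^*_{P,r}-V^{\widehat\pi_r}_{P,r}\big).$$
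Let $\mathcal E(K)$ be the infimum of the $\epsilon$ for which some learner has error at most $\epsilon$, with probability at least $2/3$, on every instance that satisfies Assumptions 1–3 and the given level of evenness.

The following elementary result is our baseline. All proofs are in Appendix A.

**Proposition 3.1.** *Fix $n$ and $Z$. With a generative model of an even class and an unknown graph, $\mathrm{poly}(d,H,1/\epsilon)$ queries give error at most $2\lambda H^2+\epsilon$ with probability $2/3$. Conversely, there is an instance with a jointly even class on which every output has error at least $\lambda H(H-1)/16$.*

## 4 Sample Complexity Analysis

We first state the characterization (§4.1). We then give the algorithm (§4.2) and the lower bound (§4.3) from which it follows.

### 4.1 Minimax Error of Systematic Generalization from Episodes

Define
$$k_K=\log K+\frac{\kappa_1}{\kappa_2},\qquad\mathsf A=\kappa_1\min\Big\{\frac d{k_K},\sqrt{\frac{md}{k_K}}\Big\}.$$

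**Theorem 4.1.** *Fix $n\ge2$ and $Z\ge3$. There are an absolute constant $c>0$ and a constant $C=C(n,Z)$ with the following property. If $H\ge8\log_2d$ and $K\ge(d/\lambda)^C$, then for every $m$ and each level of evenness,*
$$c\min\big\{H,\ \lambda H^2(1+\mathsf A)\big\}\ \le\ \mathcal E(K)\ \le\ C\min\big\{H,\ \lambda H^2\big(1+\mathsf A\log\tfrac d\lambda\big)\big\}.$$

The theorem gives an exchange rate between causal knowledge and data. For arbitrary classes, bringing $\mathsf A$ down to a target $A$ takes $\log K\approx\min\{d/A,\,md/A^2\}$. Thus, until saturation, the number of candidate parent sets multiplies the *exponent* of the sample complexity. The separation persists under evenness.

**Corollary 4.2.** *Consider diverse and even classes with $n=2$, $Z=3$, $H=\lceil8\log_2d\rceil$, and $\lambda=d^{-\gamma}$, where $1/3<\gamma<1/2$. As $d\to\infty$:*

1. *With a generative model and no graph, $\mathrm{poly}(d)$ queries give error $\widetilde O(d^{-\gamma})$.*
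2. *With episodes and the graph, $\mathrm{poly}(d)$ episodes give error $\widetilde O(d^{(1-3\gamma)/2})=o(1)$.*
3. *With episodes and no graph, the minimax error is $\Omega(H)$ for all $K\le\exp(d^{1-\gamma})$.*

Item 2 holds for every graph and every choice of mechanisms, so the corollary compares two worst cases over the same instances.

### 4.2 Upper Bound by Model Elimination

The usual analysis bounds the distance between two product models by the sum of the distances between their factors. This step alone can lose a factor $\sqrt d$. We use instead an additive quantity that is accurate at the scale $\lambda$.

For distributions $p,q$ on $[n]$, let $u=(p-q)/(p+q)$, with $0/0=0$. Define
$$\psi_\tau(p,q)=\sum_y\frac{p(y)+q(y)}2\min\Big\{\frac{u(y)^2}\tau,|u(y)|\Big\}\ \le\ \mathrm{TV}(p,q).$$

**Lemma 4.3.** *Let $0<\tau\le1/2$ and $\Psi=\sum_j\psi_\tau(p_j,q_j)$. Then*
$$\tfrac1{10}\min\{\Psi,\tau\}\le\mathrm{TV}\big(\textstyle\bigotimes_jp_j,\bigotimes_jq_j\big)\le2\Psi+\tau/4.$$

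This is a fixed-scale form of the characterization of Avital et al. (2026). We include a short direct proof with explicit constants.

**Candidates.** Let $\mathcal F$ contain the product models whose $j$-th factor has a scope in $\mathcal Z_j$ and probabilities that are multiples of $1/\lceil nd/\lambda^2\rceil$. Then $\log|\mathcal F|=O(d\log(d/\lambda))$. Rounding $P_{\mathcal G}$ gives a model $Q^\star\in\mathcal F$ with scopes $Z_j$ and $\mathrm{TV}(Q^\star(x),P_{\mathcal G}(x))\le\lambda^2$ for all $x$.

**Parameters.** Given an integer $k\ge1$ and $\delta\in(0,1)$, set
$$D=dn^{2Z},\qquad g_1=42\kappa_1\lambda,\qquad g_2=42\kappa_2\lambda,\qquad\vartheta=\min\{g_1/k,\,g_2\},$$
$$U=2g_1+\min\big\{2D\vartheta,\ 4\sqrt{mDg_1\vartheta}\big\},\qquad\xi=\lambda^2/D,\qquad\Lambda=1+\lfloor\log_2(1/\xi)\rfloor,$$
$$T=2(mD\Lambda)^k,\qquad\eta=\frac{\lambda^3}{26d},\qquad K'=\Big\lceil\frac2{\eta^2}\log\frac{2(d+3)|\mathcal F|^3T}\delta\Big\rceil.$$

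**Samples.** To draw a *$\pi$-sample*, pick $i\in[M]$ and $h\in[H]$ uniformly, run $\pi$ in $P_i$, and record $(x,y)=(x_h,s_{h+1})$. Let $\nu^\pi$ be the law of $x$. For $W\subseteq\mathcal X\times\mathcal S$ with sections $W_x$, the *residual* of a model $R$ is
$$e_R(W)=\big|\mathbb E[\mathbf 1_W(x,y)-R(W_x|x)]\big|.$$
We write $\widehat e_R$ and $\widehat\nu$ for the empirical versions of $e_R$ and $\nu^\pi$.

**Tests.** Each pair $Q,Q'\in\mathcal F$ defines the sets
$$W_0=\{(x,y):Q(y|x)>Q'(y|x)\},\qquad W_j=\{(x,y):Q_j(y[j]|x)>Q'_j(y[j]|x)\},$$
$$B=\{x:\mathrm{TV}(Q(x),Q'(x))>5\lambda\},\qquad W_B=W_0\cap(B\times\mathcal S).$$
A model $R$ *passes* if, for all pairs and all $j\in[d_S]$,
$$\widehat e_R(W_0)\le2\kappa_1\lambda+\eta,\qquad\widehat e_R(W_j)\le2\kappa_2\lambda+\eta,\qquad\widehat e_R(W_B)\le2\lambda\widehat\nu(B)+3\eta.\tag{2}$$
The first two tests exploit evenness. The third stops a model from hiding large errors on rarely visited states.

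> **Algorithm 1: Causal Model Elimination**
>
> **Input:** class $\mathbb M$, lists $\mathcal Z_j$, parameters $k,\delta$
>
> let $\mathcal V=\mathcal F$
>
> **for** $t=1,\dots,T$:
> 1. if $\rho(Q,Q')\le2H(2U+19\lambda)$ for all $Q,Q'\in\mathcal V$, exit the loop
> 2. pick a violating pair and a policy $\pi_t$ that attains $\rho(Q,Q')$
> 3. draw $K'$ fresh $\pi_t$-samples and remove from $\mathcal V$ the models that fail (2)
>
> **Output:** any $\widehat P\in\mathcal V$ (any model if $\mathcal V$ is empty), with $\widehat\pi_r$ optimal for $(\widehat P,r)$

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let $k^*=\max\{k,\kappa_1/\kappa_2\}$. Algorithm 1 runs at most $(d/\lambda)^{C_1k}\log(2/\delta)$ episodes, where $C_1=C_1(n,Z)$. With probability at least $1-\delta$, its error is at most*
$$1400\,\lambda H^2\Big(1+\kappa_1\min\Big\{\frac D{k^*},\sqrt{\frac{mD}{k^*}}\Big\}\Big).$$

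Neither bound depends on $M$. With a single training environment, no graph, no generative model, and $k=1$, the error is $O(\lambda H^2dn^{2Z})$. For $d_A=O(d_S)$, this already improves the error term of Mutti et al. by a factor of order $H$.

### 4.3 Lower Bound for Diverse and Even Classes

**Theorem 4.5.** *Let $n\ge2$, $Z\ge3$, $H\ge8\log_2d$, $K\ge d/\lambda$, and $\mathsf A/\kappa_1\ge2^{27}$. For each level of evenness, there are a reward $r$ and a family of instances with $M\le d/\beta$ that satisfy Assumptions 1–3 at that level, with the following property. Let the test model $P$ be either $P_{\mathcal G}$ or a training environment with a prescribed index. Then every learner, on some instance of the family, has*
$$V^*_{P,r}-V^{\widehat\pi_r}_{P,r}\ge c\min\{H,\lambda H^2\mathsf A\}$$
*with probability at least $1/2$, where $c>0$ is absolute.*

The hard instances contain many weak mechanisms, and one hidden action activates all of them. An agent that has not found this action activates only a few at a time. The training environments spend their allowance $\lambda$ on silencing those few. They restore evenness by exaggerating the same mechanisms at states that they themselves never reach. A generative model sees this compensation, but an episode does not.

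Since $P_{\mathcal G}$ can be the test model, the bound also covers the additional condition of Mutti et al. that the target be sparse and factored. Since the learner can be confined to one environment and tested on it, the first row of Table 1 also describes ordinary online RL in a single approximately factored MDP, once $\mathsf A$ exceeds a constant.

## 5 Related Work

**Causal RL.** The problem and Assumptions 1–3 are due to Mutti et al. (2023), as is evenness. Mutti et al. (2024) show how a partial graph, expressed through candidate parent sets, improves Bayesian regret in exactly factored MDPs. Richens and Everitt (2024) show that agents that are robust to interventions must encode a causal model. To our knowledge, no earlier work determines how knowledge of the graph changes the achievable error in an approximately factored MDP.

**Factored MDPs.** Exactly factored MDPs have polynomial sample complexity with a known graph (Kearns and Koller 1999), and with an unknown graph of bounded in-degree (Strehl et al. 2007; Rosenberg and Mansour 2021). Lu et al. (2024) give upper bounds for approximate factorizations, using a generative model and a given factorization.

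**Misspecification.** Misspecification of $d$-dimensional linear features is amplified by about $\sqrt d$ unless the sample size is very large (Du et al. 2020; Lattimore et al. 2020). Dong and Yang (2023) study the sparse case. Our lower bound borrows the idea of Du et al. of erasing small overlaps with a hidden target. Its new elements are the dependence on causal knowledge, the realization with in-degree three, and the compatibility with diversity and evenness. Amortila et al. (2024) avoid amplification under coverage conditions, and the third test in (2) adapts their disagreement filter.

**Model Elimination.** Our tests use Scheffé sets (Devroye and Lugosi 2001). Eliminating models and exploring where they disagree follows Sun et al. (2019) and Henaff (2019). Lemma A.2 is an eluder-type bound (Russo and Van Roy 2013) for nonnegative vectors. Its potential is the proportional fairness objective (Kelly 1997). A related square-root law appears in the sketching of valuations (Badanidiyuru et al. 2012).

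**Total Variation of Products.** Avital et al. (2026), using Latała (1997), characterize this distance up to constants. Smirnov (2026) treats Bernoulli products.

## Appendix A: Proofs

### Proofs of Section 3.3

**Proof of Proposition 3.1.** *Upper bound.* Query a uniform $x$ in a uniform training environment. By evenness, $y[j]$ has conditional law $P_{\mathcal G,j}(x)$.

For each $j$, take a grid of factors with scopes of size at most $Z$, fine enough that one of them is within Euclidean distance $\zeta$ of $P_{\mathcal G,j}(x)$ at every $x$. Let $\widehat P_j$ minimize, over this grid, the empirical squared distance to the indicator vector of $y[j]$. The expected excess loss of a factor $Q_j$ is $\mathbb E_x\|Q_j(x)-P_{\mathcal G,j}(x)\|_2^2$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(d,1/\zeta)$ queries make it at most $2\zeta^2$ for every $\widehat P_j$, with probability $2/3$.

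The integrand depends on at most $2Z$ features, so it is at most $2n^{2Z}\zeta^2$ everywhere. Hence $\mathrm{TV}(\widehat P(x),P_{\mathcal G}(x))\le dn^{Z+1}\zeta$ for the product model $\widehat P$. Take $\zeta=\epsilon/(2dH^2n^{Z+1})$ and apply (1).

*Lower bound.* Use one state bit $y$, initially $0$, one action bit, and the reward $y$. The model $P_{\mathcal G}$ copies $y$. For $a\in\{0,1\}$, the model $P^a$ also copies $y$, except that action $a$ turns $0$ into $1$ with probability $\lambda$. Let $\mathbb M=\{P_{\mathcal G}\}$ and $\mathbb U=\{P_{\mathcal G},P^0,P^1\}$. All the assumptions hold.

Let $z_h=(1-\lambda)^{(h-1)/2}$. Suppose that, along the path on which $y$ stays $0$, a deterministic policy plays $a$ exactly $n_a$ times before step $h$. Averaged over $P^0$ and $P^1$, the probability of $y_h=0$ is $\frac12\sum_a(1-\lambda)^{n_a}\ge z_h$. The same bound holds for randomized policies. The optimal policy of either model achieves $z_h^2$.

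Since $\lambda H\le1$, we have $z_h\ge1/2$ and $1-z_h\ge\lambda(h-1)/4$. The average loss is therefore at least $\sum_hz_h(1-z_h)\ge\lambda H(H-1)/16$. ∎

### Proofs of Section 4.2: Model Testing

**Proof of Lemma 4.3.** Write $p=\bigotimes_jp_j$, $q=\bigotimes_jq_j$, $\bar p_j=(p_j+q_j)/2$, and $\psi_j=\psi_\tau(p_j,q_j)$. Then $p_j=\bar p_j(1+u_j)$, $q_j=\bar p_j(1-u_j)$, and $\mathbb E_{\bar p_j}u_j=0$.

*Upper bound.* Split $\psi_j=a_j+b_j$, where
$$a_j=\mathbb E_{\bar p_j}\big[|u_j|\mathbf 1\{|u_j|>\tau\}\big],\qquad b_j=\tau^{-1}\mathbb E_{\bar p_j}\big[u_j^2\mathbf 1\{|u_j|\le\tau\}\big].$$
Let $u'_j$ be $u_j\mathbf 1\{|u_j|\le\tau\}$ minus its mean under $\bar p_j$. Since $|u'_j|\le2\tau\le1$, the function $p'_j=\bar p_j(1+u'_j)$ is a distribution. It satisfies $\mathrm{TV}(p_j,p'_j)\le a_j$ and $\mathrm{KL}(p'_j\|\bar p_j)\le\mathbb E_{\bar p_j}(u'_j)^2\le\tau b_j$. By Pinsker's inequality,
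$$\mathrm{TV}\big(p,{\textstyle\bigotimes_j}\bar p_j\big)\le\sum_ja_j+\sqrt{\frac\tau2\sum_jb_j}\le\Psi+\frac\tau8.$$
The same holds for $q$, and the triangle inequality gives the claim.

*Lower bound.* We may assume $\Phi:=\Psi/\tau>0$. Let $f_j$ be $u_j/\tau$ clipped to $[-1,1]$. Then $(p_j-q_j)f_j\ge0$ pointwise, and
$$\sum_y(p_j-q_j)(y)f_j(y)=2\psi_j,\qquad\max\{\mathbb E_{p_j}f_j^2,\mathbb E_{q_j}f_j^2\}\le2\mathbb E_{\bar p_j}f_j^2\le2\psi_j/\tau.$$
Let $X=\sum_jf_j(Y_j)$ and $R=2(1+\sqrt\Phi+\Psi)$. Let $\phi$ clip its argument to $[\mathbb E_qX-R,\ \mathbb E_qX+R]$.

Let $X_j=\sum_{l\ne j}f_l(Y_l)$, where the $Y_l$ are independent with law $p_l$ for $l<j$ and $q_l$ for $l>j$. Replacing one factor at a time gives
$$\mathbb E_p\phi(X)-\mathbb E_q\phi(X)=\sum_j\mathbb E\sum_y(p_j-q_j)(y)\big[\phi(X_j+f_j(y))-\phi(X_j)\big].$$
Every summand is nonnegative, because $\phi$ is nondecreasing.

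We have $|\mathbb EX_j-\mathbb E_qX|\le2\Psi+1$ and $\mathrm{Var}\,X_j\le2\Phi$. By Chebyshev's inequality, $|X_j-\mathbb E_qX|\le R-1$ with probability at least $1/2$. On this event the bracket equals $f_j(y)$, so the displayed difference is at least $\Psi$. The range of $\phi$ has length $2R$, and therefore
$$\mathrm{TV}(p,q)\ge\frac{\tau\Phi}{4(1+\sqrt\Phi+\tau\Phi)}\ge\frac\tau{10}\min\{\Phi,1\}.\qquad∎$$

Theorem 4.4 has a trivial error bound when $\lambda>1/120$. For the rest of its proof we assume $\lambda\le1/120$ and set $\tau=60\lambda$. For $Q\in\mathcal F$, define
$$\psi_{Q,j}(x)=\psi_\tau(Q_j(x),Q^\star_j(x)),\qquad\Psi_Q=\sum_j\psi_{Q,j},\qquad\mathrm{err}_Q(x)=\mathrm{TV}(Q(x),Q^\star(x)).$$

**Lemma A.1.** *Draw $K'$ independent $\pi$-samples. With probability at least $1-\delta/T$, the model $Q^\star$ passes, and every passing $Q\in\mathcal F$ satisfies*
$$\mathbb E_{\nu^\pi}\Psi_Q\le41\kappa_1\lambda,\qquad\max_j\mathbb E_{\nu^\pi}\psi_{Q,j}\le5\kappa_2\lambda.$$

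*Proof.* Write $\nu=\nu^\pi$. Let $\nu_i$ and $\nu_{\mathcal G}$ be the laws of $x_h$, for uniform $h$, when $\pi$ runs in $P_i$ and in $P_{\mathcal G}$. The coupling behind (1) gives
$$\|\nu_i-\nu_{\mathcal G}\|_1\le\frac1H\sum_{h=1}^H2(h-1)\lambda\le\beta.$$

*Residuals of $Q^\star$.* Fix $W$ and let $\Delta_i(x)=P_i(W_x|x)-P_{\mathcal G}(W_x|x)$. Then $|\Delta_i|\le\lambda$ and
$$e_{P_{\mathcal G}}(W)=\Big|\frac1M\sum_i\sum_x\nu_i(x)\Delta_i(x)\Big|.$$
This is at most $\lambda$ in general, and at most $\lambda\nu(B)$ for $W=W_B$.

If $\sum_i\Delta_i(x)=0$ for every $x$, we may replace $\nu_i$ by $\nu_i-\nu_{\mathcal G}$ in the sum, which gives the bound $\beta\lambda$. This applies to $W_j$ under evenness, and to every $W$ under joint evenness.

Passing from $P_{\mathcal G}$ to $Q^\star$ adds at most $\lambda^2\le\kappa_2\lambda$, and at most $\lambda^2\nu(B)$ for $W_B$. Hence, for every pair of models,
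$$e_{Q^\star}(W_0)\le2\kappa_1\lambda,\qquad e_{Q^\star}(W_j)\le2\kappa_2\lambda,\qquad e_{Q^\star}(W_B)\le2\lambda\nu(B).\tag{3}$$

The tests involve at most $(d+3)|\mathcal F|^3$ empirical means of variables in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta/T$ they are all within $\eta$ of their expectations. On this event, (3) shows that $Q^\star$ passes.

*Passing models.* Let $Q$ pass, and use the sets of the pair $(Q,Q^\star)$. The quantity $\mathbb E_\nu[Q(W_x|x)-Q^\star(W_x|x)]$ is at most $e_Q(W)+e_{Q^\star}(W)$. Taking $W=W_0,W_j,W_B$ in turn, (2) and (3) give
$$\mathbb E_\nu\mathrm{err}_Q\le4\kappa_1\lambda+2\eta,\qquad\mathbb E_\nu\mathrm{TV}(Q_j,Q^\star_j)\le4\kappa_2\lambda+2\eta,$$
$$5\lambda\nu(B)\le\mathbb E_\nu[\mathbf 1_B\,\mathrm{err}_Q]\le4\lambda\nu(B)+6\eta.$$
The second inequality proves the bound on $\psi_{Q,j}$. The third gives $\nu(B)\le6\eta/\lambda$.

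Outside $B$ we have $10\,\mathrm{err}_Q<\tau$, so Lemma 4.3 gives $\Psi_Q\le10\,\mathrm{err}_Q$. On $B$ we have $\Psi_Q\le d$. Thus
$$\mathbb E_\nu\Psi_Q\le40\kappa_1\lambda+20\eta+6d\eta/\lambda\le41\kappa_1\lambda.\qquad∎$$

### Proofs of Section 4.2: Exploration and Planning

The next lemma bounds how often a model that fits all past policies can be far off on a new one. Its two bounds give the two branches of $\mathsf A$.

**Lemma A.2.** *Let $J=mD$. Consider a sequence of pairs $v_t\in[\xi,1]^J$ and $w_t\in[0,\infty)^J$, where each $w_t$ has at most $D$ nonzero entries. Suppose that $\langle w_t,v_t\rangle>U$ for all $t$, and that for all $t'<t$,*
$$\langle w_t,v_{t'}\rangle\le g_1,\qquad\max_cw_t(c)v_{t'}(c)\le g_2.$$
*Then the sequence has length at most $T$.*

*Proof.* We define two kinds of indices and show that every index is of one of these kinds.

*New indices.* Let $I_t$ be a set of $\min\{k,J\}$ coordinates with the largest products $w_t(c)v_t(c)$. Give $t$ the label
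$$\big\{\big(c,\lfloor\log_2(1/v_t(c))\rfloor\big):c\in I_t\big\}.$$
Call $t$ *new* if its label has not appeared before. At most $(J\Lambda)^k$ indices are new.

*Expansive indices.* Maintain a convex combination $\bar v$ of past vectors, starting from $\bar v=v_1$. Call $t\ge2$ *expansive* if $\sum_cv_t(c)/\bar v(c)>5J$, and in that case replace $\bar v$ by $(J\bar v+v_t)/(J+1)$. This multiplies $\prod_c\bar v(c)$ by
$$\Big(1+\frac1J\Big)^{-J}\prod_c\Big(1+\frac{v_t(c)}{J\bar v(c)}\Big)\ge\frac6e>2.$$
The product stays in $[\xi^J,1]$, so at most $J\Lambda$ indices are expansive.

*No other indices.* Suppose that $t$ is neither new nor expansive, and write $a_c=w_t(c)v_t(c)$. Some $t'<t$ has the same label, so $v_t\le2v_{t'}$ on $I_t$. Hence
$$\sum_{c\in I_t}a_c\le2g_1,\qquad\max_{c\in I_t}a_c\le2g_2.$$
Since $I_t$ holds the largest products, $a_c\le2\vartheta$ for $c\notin I_t$. Sparsity gives $\sum_{c\notin I_t}a_c\le2D\vartheta$. Also $\langle w_t,\bar v\rangle\le g_1$, so the Cauchy–Schwarz inequality gives
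$$\sum_{c\notin I_t}a_c\le\sqrt{2\vartheta}\sum_c\sqrt{w_t(c)\bar v(c)}\sqrt{\frac{v_t(c)}{\bar v(c)}}\le\sqrt{10Jg_1\vartheta}.$$
Therefore $\langle w_t,v_t\rangle\le U$, a contradiction. The length is at most $(J\Lambda)^k+J\Lambda\le T$. ∎

**Proof of Theorem 4.4.** The algorithm runs at most $TK'$ episodes, which is within the stated bound because $m\le(d+1)^Z$. Each round uses fresh samples. So, with probability at least $1-\delta$, the conclusion of Lemma A.1 holds in every round. We work on this event, on which $Q^\star$ is never removed.

*Linear representation.* Consider the triples $c=(j,Z',z)$ with $Z'\in\mathcal Z_j$ and $z\in[n]^{Z'\cup Z_j}$. There are at most $J=mD$ of them. Define
$$v^\pi(c)=\max\big\{\xi,\ \nu^\pi(x[Z'\cup Z_j]=z)\big\}.$$
If $Q_j$ has scope $Z'$, then $\psi_{Q,j}$ depends only on $x[Z'\cup Z_j]$, and we let $w_Q(c)\in[0,1]$ be its value at $z$. For the other scopes, let $w_Q(c)=0$. Pad to dimension $J$ with coordinates where $w_Q=0$ and $v^\pi=1$.

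The vector $w_Q$ has at most $D$ nonzero entries, so
$$\mathbb E_{\nu^\pi}\Psi_Q\le\langle w_Q,v^\pi\rangle\le\mathbb E_{\nu^\pi}\Psi_Q+\lambda^2.$$
Moreover, $w_Q(c)v^\pi(c)\le\max\{\xi,\mathbb E_{\nu^\pi}\psi_{Q,j}\}$. By Lemma A.1, any $Q$ that passed the round of $\pi$ satisfies
$$\langle w_Q,v^\pi\rangle\le g_1,\qquad\max_cw_Q(c)v^\pi(c)\le g_2.\tag{4}$$

*Progress.* Every model of $\mathbb U$ is within $2\lambda$ of $Q^\star$ at every $x$. Apply (1) to $(P_i,Q)$ and to $(P_i,Q^\star)$, use the triangle inequality, and average over $i$. With Lemma 4.3, this gives
$$\mathrm{TV}(\mathbb P^\pi_Q,\mathbb P^\pi_{Q^\star})\le H\big(\mathbb E_{\nu^\pi}\mathrm{err}_Q+4\lambda\big)\le H\big(2\langle w_Q,v^\pi\rangle+19\lambda\big).$$
Thus one member $Q^{(t)}$ of the violating pair of round $t$ has $\langle w_{Q^{(t)}},v^{\pi_t}\rangle>U$. It also satisfies (4) for all earlier policies.

If a violating pair remained after $T$ rounds, we would obtain a sequence of length $T+1$, contrary to Lemma A.2. So none remains when the algorithm ends.

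*Planning.* Since $Q^\star\in\mathcal V$, every $P\in\mathbb U$ satisfies
$$\rho(\widehat P,P)\le2H(2U+19\lambda)+2\lambda H.$$
The error is therefore at most $H^2(8U+80\lambda)$. Finally $\vartheta=g_1/k^*$, so
$$U\le84\lambda+168\kappa_1\lambda\min\big\{D/k^*,\sqrt{mD/k^*}\big\}.\qquad∎$$

### Proofs of Section 4.3

We use binary features. If $n>2$, the extra symbols are read as $0$ and never produced. The initial state is all zeros.

**Parameters.** Let $k=\lceil30k_K\rceil$, and let $b$ be the largest power of two with
$$b^2\le\tfrac1{16}\min\big\{d/k,\sqrt{md/k}\big\}.$$
Since $k\le31k_K$, the hypothesis on $\mathsf A$ gives $b\ge2^9$, and maximality gives $\kappa_1b^2\ge\mathsf A/2^{11}$. Let $L$ be the power of two in $[2/\beta,4/\beta)$, and set
$$N=b^2k,\qquad\alpha=\min\Big\{\frac{\kappa_1\lambda}{64k},\frac1{NH}\Big\}.$$
As $64k\le N\le d/16$ and $H\le1/\lambda$, we have $\alpha\ge\lambda^2/d\ge K^{-2}$.

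**The causal transition model.** There are three kinds of state features. Primes denote values at the next step.

*Registers.* For $q\in\{1,2\}$, register $q$ has a lock bit $\ell_q$ and a word $c_q\in\mathbb Z_L$, stored in $\log_2L$ bits. If $\ell_q=0$, then $\ell'_q\sim\mathrm{Bernoulli}(1/H)$ and, independently, $c'_q$ is uniform. If $\ell_q=1$, the lock is *closed*, and both the lock and the word are copied.

*Trees.* There are $bk$ left and $bk$ right complete binary trees, each with $b$ leaves. Every node is a feature, called *active* when it equals $1$. A root is active at the next step if and only if both locks are closed. Each non-leaf level of each tree has an action bit, which selects left or right children. A non-root node is active at the next step if and only if its parent is active and the action bit selects it.

*Alarms.* Draw $N$ independent uniform *links*, each joining a left tree to a right tree. Independently, draw a uniform *secret leaf* in every tree. These draws index the family of instances.

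For each link, split the $b^2$ pairs of leaves of its two trees, in a fixed way, into $\lceil b^2/m\rceil$ groups of size at most $m$. Each group has an alarm bit $y_j$ and a *trigger* $E_j$, defined as follows.

- If the group contains the pair of secret leaves, then $E_j$ is that pair and the alarm is *live*.
- Otherwise $E_j$ is the first pair of the group.

There are exactly $N$ live alarms. An alarm is *armed* when both leaves of $E_j$ are active. Let $S(x)$ be the set of live armed alarms. At each step, a set $F\subseteq S(x)$ of *sparks* is drawn by including each element independently with probability $\alpha$. Then
$$y'_j=1\iff j\text{ is armed, and }(y_j=1\text{ or }j\in F).$$

This defines a product model $P_{\mathcal G}$ of in-degree at most three. The reward is $1$ if some alarm equals $1$, and $0$ otherwise.

The list of an alarm consists of the scopes $\{y_j\}\cup E$, for $E$ in its group. Every other list contains only the true scope. Thus the lists depend on the links but not on the secret leaves.

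There are at most $4N$ tree nodes, $2N$ action bits, and $N+b^4k/m$ alarms. The registers use $2+2\log_2L\le k$ bits, since $L\le4K$. The total is at most $8N+b^4k/m\le d$.

**The training environments.** There is one environment for each triple $(q,e,v)$, where $q\in\{1,2\}$, $e\in\mathbb Z_L$, and $v$ is a leaf. Hence $M=4LN\le d/\beta$. The environment differs from $P_{\mathcal G}$ in two ways.

1. When $\ell_q=0$, the outcome $(\ell'_q,c'_q)=(1,e)$ is replaced by $(1,e+1)$.
2. When $\ell_q=1$, split $S(x)$ into two parts according to whether $v\in E_j$. Let $S_0$ be the union of those parts that have at most $8k$ elements. Sparks outside $S_0$ are drawn as before. Independently, $F\cap S_0$ is empty if $c_q\ne e$, and has law $\omega$ if $c_q=e$.

To define $\omega$, let $\sigma$ be the law of $F\cap S_0$ under $P_{\mathcal G}$, and let $\delta_A$ be the point mass at $A$. Then
$$\omega=\begin{cases}\delta_\emptyset&\text{for arbitrary classes,}\\(1-L\alpha)\delta_\emptyset+L\alpha\,\delta_{S_0}&\text{for even classes,}\\\delta_\emptyset+L(\sigma-\delta_\emptyset)&\text{for jointly even classes.}\end{cases}$$
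The universe is $\mathbb M\cup\{P_{\mathcal G}\}$.

**Lemma A.3.** *Every instance of the family satisfies Assumptions 1–3 and the required level of evenness.*

*Proof.* We checked sparseness above.

*Sufficiency.* The two modifications act at disjoint sets of states. The first moves mass $1/(HL)\le\lambda$.

For the second, $|S_0|\le16k$, so $\sigma(\{\emptyset\})\ge1-16k\alpha\ge1-\lambda$. In the even case, $k\ge30/\beta\ge L$, so $L\alpha\le\lambda$. In the jointly even case, $\kappa_1=\beta$, so $16kL\alpha\le\lambda$. Hence $\omega$ is always a distribution with mass at least $1-\lambda$ on $\emptyset$. Both $\omega$ and $\delta_\emptyset$ are therefore within $\lambda$ of $\sigma$.

*Evenness.* Fix $q$ and $v$, and average over $e$. If $\ell_q=0$, the outcome $(1,c)$ loses its mass for $e=c$ and doubles it for $e=c-1$. The average is thus $P_{\mathcal G}(x)$.

If $\ell_q=1$, the average law of $F\cap S_0$ is $(1-1/L)\delta_\emptyset+\omega/L$. In the jointly even case this equals $\sigma$. In the even case it equals $(1-\alpha)\delta_\emptyset+\alpha\delta_{S_0}$, which includes each element with the same probability as $\sigma$.

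*Diversity.* The marginals of locks and tree nodes are unchanged. In every environment, a bit of $c_q$ depends exactly on itself and on $\ell_q$.

Alarm $j$ always depends on both leaves of $E_j$, as we see by taking $y_j=1$. It also depends on $y_j$, since $\Pr(j\in F)\le\lambda<1$. In environment $(q,e,v)$, its only other possible parents are leaves and bits of register $q$. An edge from a register is thus absent from the environments that use the other register.

Finally, let $v\notin E_j$ and consider environment $(q,e,v)$. The probability of $j\in F$ is determined by register $q$, by whether $j\in S(x)$, and by whether $j\in S_0$. The part of $S(x)$ that can contain $j$ consists of alarms whose triggers avoid $v$. So none of these depends on $x[v]$, and the edge from $v$ to $j$ is absent. ∎

**Lemma A.4.** *Every $P\in\mathbb U$ satisfies $V^*_{P,r}\ge V_0:=\alpha NH^2/2560$.*

*Proof.* Play the constant action that routes every tree to its secret leaf. Let $h_0=\lfloor H/4\rfloor\ge H/5$.

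In every environment, each open lock closes independently with probability $1/H$ per step. Both are closed after $h_0$ transitions with probability at least $(1-e^{-1/5})^2\ge1/32$. After $1+\log_2b\le h_0$ more transitions, all the secret leaves are active, and they remain so.

From then on $|S(x)|=N$, and at least $N-16k\ge N/2$ alarms spark independently at rate $\alpha$. A spark occurs within the next $h_0$ transitions with probability at least $1-e^{-\alpha NH/10}\ge\alpha NH/20$. That alarm stays at $1$ for the remaining $H-3h_0\ge H/4$ steps. ∎

**Lemma A.5.** *For every learner and every test model $P$ allowed in Theorem 4.5,*
$$\mathbb E\,V^{\widehat\pi_r}_{P,r}\le9k\alpha H^2,$$
*where the expectation is over the instance and the learning process.*

*Proof.* Consider the $K$ training episodes, followed by one episode of $\widehat\pi_r$ in $P$. Define the *silent run* to be the same experiment with all sparks deleted, using the same randomness for the learner and the registers. The two runs coincide until the first spark. In the silent run all alarms stay at $0$, so this run and the links are jointly independent of the secret leaves.

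By induction on the step, every state of the silent run has three properties:

- Each level of each tree has at most one active node.
- No node is active unless both locks are closed.
- In environment $(q,e,v)$, $\ell_q=1$ implies $c_q\ne e$.

Call $x$ *exposed* if $|S(x)|>8k$. At a non-exposed $x$ with these properties, a training environment produces no spark. Indeed, if $\ell_q=0$ then $S(x)=\emptyset$, and if $\ell_q=1$ then $S_0=S(x)$ and $c_q\ne e$. At such an $x$, the model $P_{\mathcal G}$ produces a spark with probability at most $8k\alpha$.

Now fix one step of the silent run. In each tree, mark the active leaf, or the first leaf if none is active. Let $O$ be the set of trees whose marked leaf is secret. Given the links and the silent run, $O$ contains each tree independently with probability $1/b$. In particular, $O$ is independent of the links. Moreover, $|S(x)|$ is at most the number of links with both ends in $O$.

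We use the Chernoff bound $\Pr(X\ge2a)\le e^{-a/3}$, valid for a binomial $X$ with mean at most $a$. Except with probability $2e^{-k/3}$, the set $O$ has at most $2k$ trees on each side. Given such an $O$, the number of links inside it is binomial with mean at most $N(2/b)^2=4k$. Hence the step is exposed with probability at most $3e^{-k/3}\le3K^{-10}$.

By a union bound, the silent run contains an exposed step with probability at most $3(K+1)HK^{-10}\le H\alpha$. So the real run contains a spark with probability at most $H\alpha+8kH\alpha$. The test episode earns nothing without a spark, and at most $H$ otherwise. ∎

**Proof of Theorem 4.5.** Since $N=b^2k$ and $b\ge2^9$, Lemma A.5 gives $\mathbb EV^{\widehat\pi_r}_{P,r}\le V_0/4$. This bound holds on at least one instance, which is admissible by Lemma A.3. By Markov's inequality, $V^{\widehat\pi_r}_{P,r}\le V_0/2$ on that instance with probability at least $1/2$. By Lemma A.4, the loss is then at least
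$$\frac{V_0}2=\frac1{5120}\min\Big\{\frac{\kappa_1b^2\lambda H^2}{64},\,H\Big\}\ge c\min\{H,\lambda H^2\mathsf A\}.\qquad∎$$

### Proofs of Section 4.1

**Proof of Theorem 4.1.** Proposition 3.1 gives $\mathcal E(K)\ge\lambda H^2/32$, which proves the lower bound when $\mathsf A<2^{27}$. Otherwise Theorem 4.5 applies.

For the upper bound, use Theorem 4.4 with $\delta=1/3$ and
$$k=\Big\lfloor\frac{\log K}{(C_1+1)\log(d/\lambda)}\Big\rfloor.$$
If $C\ge C_1+1$, then $k\ge1$ and the algorithm runs at most $K$ episodes. Moreover, $k^*\ge c'k_K/\log(d/\lambda)$ for some $c'=c'(n,Z)>0$. Substituting this into Theorem 4.4 gives the claim, since the error never exceeds $H$. ∎

**Proof of Corollary 4.2.** Item 1 is Proposition 3.1 with $\epsilon=\lambda$.

For item 2, we have $m=1$ and $k_K\ge1/\beta$, so $\mathsf A\le\sqrt{d\lambda H}$. Theorem 4.1 then gives error $\widetilde O(\lambda+\lambda^{3/2}\sqrt d)$ with a polynomial budget.

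For item 3, $\mathcal E$ is nonincreasing, so we may take $K=\lfloor\exp(d^{1-\gamma})\rfloor$. Since $1/\beta\le d^\gamma\le d^{1-\gamma}$, we have $k_K\le2d^{1-\gamma}$. With an unknown graph, this gives $\mathsf A\ge d^\gamma/2$. Hence $\lambda H^2\mathsf A\ge H$, and Theorem 4.1 gives $\mathcal E(K)\ge cH$. ∎
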